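# Failure and repair of Schwartz's consistency theorem for Markov processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For i.i.d. observations, a prior that charges every Kullback–Leibler neighborhood of the true density has a weakly consistent posterior. We show that this theorem of Schwartz is false for Markov processes and determine what replaces it. Transition densities are assumed positive, and the true one is assumed to have a stationary distribution. Any prior that is carried by ergodic chains and has no atom at the truth admits an arbitrarily small contamination under which the posterior converges almost surely, in the integrated $L_1$-distance, to any prescribed wrong transition density. For models on a cube that are bounded away from zero and infinity, we identify all the possible wrong weak limits. They are averages of hidden Markov models that lie in the closure of the model and generate the true process. Schwartz's conclusion is restored by an exponential prior moment for the number of cells needed to resolve the transition density in either one of its two arguments. For Lipschitz densities on a cube, no weaker moment suffices. As an application, normal mixture priors with the Kullback–Leibler property, a linear link and an inverse gamma prior on the variance are consistent in the integrated $L_1$-distance, whatever the prior on the mixing distribution.

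*MSC:* Primary 62G20; secondary 62M05, 62G07

*Keywords:* Dirichlet mixture; Hidden Markov model; Kullback–Leibler property; Markov process; Posterior consistency; Transition density

## 1. Introduction

Consider a Markov process $X_0,X_1,\ldots$ whose transition density $f(y|x)$ is unknown and is given a prior $\Pi$. We ask what follows from the assumption that $\Pi$ charges every Kullback–Leibler neighborhood of the true density $f_0$. For i.i.d. data, the answer is the theorem of Schwartz (1965): the posterior is weakly consistent. An entropy condition upgrades this to $L_1$-consistency (Barron et al., 1999; Ghosal et al., 1999).

Ghosal and Tang (2006) and Tang and Ghosal (2007) began the extension of this theory to Markov processes. The latter paper studies the mixtures

$$f_{P,\sigma}(y|x)=\int\phi_\sigma(y-H(x,\theta))\,dP(\theta),\tag{1.1}$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $P$ is a Dirichlet process. Even its weak consistency theorem requires the links $H(\cdot,\theta)$ to be equicontinuous and $\sigma$ to be bounded away from zero. Other work also adds conditions. Ghosal and van der Vaart (2007), using tests of Birgé (1983), assume two-sided bounds on the transition probabilities and control the entropy. Shalizi (2009) assumes uniform convergence of log-likelihoods on a sieve. For diffusions, van der Meulen and van Zanten (2013) assume equicontinuous drifts. Antoniano-Villalobos and Walker (2015), who regard consistency for transition densities as something of an open problem, introduce new neighborhoods and sufficient conditions. As far as we know, it has not been decided whether weak consistency needs anything beyond the Kullback–Leibler property.

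It does, and a simple example shows why. Let the data be i.i.d. uniform on $[0,1]$, and for $k\ge2$ put

$$f_k(y|x)=\left(1+\tfrac12\cos2\pi ky\right)\left\{1+\tfrac12\left(\cos2\pi kx-\tfrac14\right)\cos2\pi y\right\}.\tag{1.2}$$

These transition densities lie between $1/6$ and $3$ and converge weakly to $1-\frac18\cos2\pi y$. Yet the processes they generate converge weakly to the i.i.d. uniform process. The fractional part of $kX_i$ acts as a hidden state, and the chain favors those values of it that cancel the bias. We shall see that a prior with the Kullback–Leibler property can put its mass on the $f_k$ in such a way that the posterior converges weakly to $1-\frac18\cos2\pi y$.

We prove three main results, for positive transition densities and a true chain with a stationary distribution.

First, the failure is general. Take any prior that is carried by ergodic chains and has no atom at $f_0$. After an arbitrarily small contamination, its posterior converges in the integrated $L_1$-distance to any chosen wrong density, and the posterior for the invariant distribution collapses to a point mass (Theorem 4.1). The contamination is supported on a convergent sequence, so entropy conditions in that distance do not help.

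Second, in models on a cube that are bounded away from zero and infinity, hidden states are the only obstruction. Such a model has a compactification by hidden Markov models. Provided it carries an atomless prior with the Kullback–Leibler property, Schwartz's theorem holds in the model if and only if $f_0$ remains identifiable in the compactification (Theorem 5.1).

Third, regularity in either argument of $f$ restores the theorem, with no bounds on $f$ and no mixing rate (Theorem 6.1). On $[0,1]^p$, let $\Lambda$ be the smaller of the Lipschitz constants of $f$ in $x$ and in $y$. An exponential prior moment of $\Lambda^p$ is sufficient, and no weaker moment is (Theorem 6.2). For (1.1), this removes the compactness and tail conditions of Tang and Ghosal (2007) for the integrated $L_1$-distance (Theorem 7.1).

Several ideas are borrowed. Oscillating densities with random signs come from Barron's example against strong consistency for i.i.d. data (see Barron et al., 1999). Like that example, our counterexamples are tailored to $f_0$; see Bariletto and Walker (2025) for a discussion of this feature. The role of partitions with $O(n)$ cells goes back to Barron (1989). Ryabko (2009) characterizes testability for stationary finite-valued processes by closures of sets of process laws. Our compactness lemma adapts the graph limit argument of Lovász and Szegedy (2007).

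The paper is organized as follows. Section 2 shows what the Kullback–Leibler property does imply, and Section 3 fixes the topologies. Sections 4, 5 and 6 contain the three main results. Section 7 treats Dirichlet mixtures. The auxiliary lemmas are proved in Section 8.

## 2. A general theorem for ergodic Markov processes

The state space $\mathscr X$ is $\mathbb R^p$ or $[0,1]^p$. A transition density is a strictly positive measurable function with $\int f(y|x)\,dy=1$ for every $x$. We assume throughout that $f_0$ has an invariant probability density $\pi_0$, which we may take to be positive. The law of $X_0$ is known and may be degenerate. For every prior, $(f,x,y)\mapsto f(y|x)$ is assumed measurable.

Let $P_f$ be the law of the process and $P_f^*$ its stationary law, if there is one. We write $P_0$ and $P_0^*$ when $f=f_0$, and a.s. refers to $P_0$. By positivity the true chain is irreducible and aperiodic. Hence $P_0^*$ is ergodic, and the $L_1$-distance $\Delta_m(x)$ between the $m$-step density from $x$ and $\pi_0$ tends to zero for almost every $x$ (Meyn and Tweedie, 1993, Chapters 13 and 17). Since $X_1$ has a density, the ergodic theorem also holds under $P_0$.

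Put

$$R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})},\qquad K(f_0,f)=\iint\pi_0(x)f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,dy\,dx.$$

The posterior $\Pi_n$ is proportional to $R_n\,d\Pi$. The prior has the *Kullback–Leibler property* if $\Pi\{f:K(f_0,f)<\varepsilon\}>0$ for all $\varepsilon>0$. By the ergodic theorem, $n^{-1}\log R_n(f)\to-K(f_0,f)$ a.s. As in Tang and Ghosal (2007, Eq. (2.1)), Fatou's lemma then shows that the Kullback–Leibler property implies

$$e^{n\beta}\int R_n\,d\Pi\to\infty\quad\text{a.s. for every }\beta>0.\tag{2.1}$$

We say that a statement holds *a posteriori* if the $\Pi_n$-probability of the set of $f$ satisfying it tends to one a.s. Let $L_n=n^{-1}\sum_{i=0}^{n-1}\delta_{X_i}$, and write $\mu u=\int u\,d\mu$. For a function $\psi$ on $\mathscr X^{m+1}$, put $\psi^f(x)=E_f[\psi(X_0,\ldots,X_m)\mid X_0=x]$.

**Theorem 2.1.** *Let $\Pi$ have the Kullback–Leibler property.*

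(i) *If $\Pi(V_n^c)=O(e^{-cn})$ for some $c>0$, then $f\in V_n$ a posteriori.*

(ii) *Fix $m\ge1$ and $\varepsilon>0$. Let $\psi:\mathscr X^{m+1}\to[-1,1]$ be measurable. It may depend on $n$ and measurably on $f$, but not on the data. Then, a posteriori,*

$$\left|\frac1n\sum_{i=0}^{n-m}\psi(X_i,\ldots,X_{i+m})-L_n\psi^f\right|\le\varepsilon.\tag{2.2}$$

We use the following two lemmas here and later. In the second, $\pi_0\otimes f$ is the measure with density $\pi_0(x)f(y|x)$.

**Lemma 2.1.** *For every $f$, every initial law and every measurable $\psi:\mathscr X^{m+1}\to[-1,1]$,*

$$P_f\left(\Big|\sum_{i=0}^{n-1}\{\psi(X_i,\ldots,X_{i+m})-\psi^f(X_i)\}\Big|>n\varepsilon\right)\le2e^{-n\varepsilon^2/(2m)}.$$

**Lemma 2.2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\Gamma_n$ is a nonrandom set of at most $e^{\delta n}$ measurable functions $\mathscr X^2\to[-1,1]$, then a.s. for all large $n$,*

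$$\max_{\gamma\in\Gamma_n}\left|\frac1n\sum_{i=1}^n\gamma(X_{i-1},X_i)-(\pi_0\otimes f_0)\gamma\right|\le\varepsilon.$$

**Proof of Theorem 2.1.** Let $B_n$ be the set of $(f,X_0,\ldots,X_n)$ for which the assertion fails. By Fubini's theorem, $E_0\int 1_{B_n}R_n\,d\Pi=\int P_f(B_n)\,d\Pi(f)$. This is exponentially small, by assumption in (i) and by Lemma 2.1 in (ii). Markov's inequality, the Borel–Cantelli lemma and (2.1) finish the proof. □

**Remark 2.1.** With $m=1$, the theorem says that the posterior learns $L_n\otimes f$. Consistency concerns $\pi_0\otimes f$. The two can differ, because the posterior chooses $f$ after seeing the atoms of $L_n$.

## 3. Topologies on the space of transition densities

The *weak topology* is that of weak convergence of $\pi_0\otimes f$. It is generated by the maps $f\mapsto(\pi_0\otimes f)\gamma$ with $\gamma(x,y)=h(x)g(y)$, where $g$ and $h$ have supremum norm and Lipschitz constant at most one. Since continuous functions are dense in $L_1(\pi_0)$, it is the topology (6.2) of Tang and Ghosal (2007) for a positive weight $\nu$. It is weaker than their topology (6.1), their integrated $L_1$-distance and their sup-$L_1$ distance.

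We also use

$$d(f,f')=\iint|f(y|x)-f'(y|x)|\,\pi_0(x)\,dy\,dx.$$

The inner integral is bounded, so any positive probability density in place of $\pi_0$ gives the same topology. When speaking of limits, we identify densities at distance zero. The posterior *converges* to $\tilde f$ if $f\in U$ a posteriori for each neighborhood $U$ of $\tilde f$. It is *consistent* if it converges to $f_0$.

## 4. Inconsistency under the Kullback–Leibler property

Call a prior $\Pi^0$ *diffuse at $f_0$* if $\Pi^0$-almost every $f$ has an invariant probability density and satisfies $d(f,f_0)>0$. Diffuse priors with the Kullback–Leibler property always exist. An example is the law of $(1-s)f_0(y|x)+sq(y)$, where $s$ is uniform on $(0,1)$ and $q$ is a positive density with $d(q,f_0)>0$.

A *contamination* of $\Pi^0$ by $\Pi^1$ is any prior $(1-t)\Pi^0+t\Pi^1$ with $0<t<1$. It has the Kullback–Leibler property if $\Pi^0$ does.

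**Theorem 4.1.** *Let $\Pi^0$ be diffuse at $f_0$, and let $\tilde f$ be any transition density with $d(\tilde f,f_0)>0$. There is a prior $\Pi^1$, supported on a sequence of uniformly ergodic transition densities converging to $\tilde f$ in $d$, such that under every contamination of $\Pi^0$ by $\Pi^1$ the posterior converges to $\tilde f$ in $d$. Moreover, the posterior for the invariant distribution converges weakly to a point mass $\delta_z$.*

The proof uses the next lemma, in which the constants $c_k$ must not depend on $n$.

**Lemma 4.1.** *Let $\Pi^0$ be diffuse at $f_0$. Let $A_1,A_2,\ldots$ be sets of transition densities $f$ with $d(f,f_0)>0$, and let $c_k>0$. Suppose that for all $k$ and $n$ some finitely supported probability $Q$ on $A_k$ satisfies*

$$P_0\left(\min_{1\le i\le n}\int R_i\,dQ<c_k\right)\le2^{-k}.\tag{4.1}$$

*Then there is $\Pi^1=\sum_k2^{-k}Q_k$, with $Q_k$ finitely supported on $A_k$, such that under every contamination of $\Pi^0$ by $\Pi^1$ and for every $k$, $f\in\bigcup_{j\ge k}A_j$ a posteriori.*

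For a function $\omega$ of period one, write $\omega_l(x)=\omega(lx^{(1)})$, where $x^{(1)}$ is the first coordinate of $x$. We recall Fejér's lemma: if $\omega$ is bounded and $h$ is integrable, then $\int h\omega_l\to\int h\cdot\int_0^1\omega$ as $l\to\infty$.

**Proof of Theorem 4.1.** Fix an interior point $z$ of $\mathscr X$ that is not an atom of the law of $X_0$, and put $\varepsilon_k=d(\tilde f,f_0)/(2k)$. Let $A_k$ consist of the uniformly ergodic $g$ with $d(g,\tilde f)\le\varepsilon_k$ whose invariant distribution gives mass at least $1-1/k$ to the ball $B(z,1/k)$. It suffices to verify (4.1).

Fix $k$. Choose continuous functions $\chi,\omega$ of period one such that

$$0\le\chi\le1,\qquad\omega\ge0,\qquad\chi\omega=\omega,\qquad\int_0^1\omega=1,\qquad\int_0^1\chi\le\varepsilon_k/8.$$

Put $M=\max\omega$ and $r=\tilde f(X_1|X_0)/f_0(X_1|X_0)$. Choose $c_k>0$ with $P_0\{\frac12\min(1,r/M)\le c_k\}<2^{-k-1}$.

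Now fix $n$ and let $\eta=\min\{1/(2n),\varepsilon_k/8\}$. Define $Z_l(x)=\int\omega_l(y)f_0(y|x)\,dy>0$ and

$$h_l(y|x)=(1-\eta)\left\{\chi_l(x)\frac{\omega_l(y)f_0(y|x)}{Z_l(x)}+(1-\chi_l(x))\tilde f(y|x)\right\}+\eta\pi_0(y).$$

By Fejér's lemma, $Z_l(x)\to1$ for every $x$, and $d(h_l,\tilde f)\le2\eta+2\int\chi_l\pi_0\le3\varepsilon_k/4$ for large $l$.

The first factor of $R_i(h_l)$ is at least $(1-\eta)\omega_l(X_1)\min\{1/Z_l(X_0),r/M\}$. In the other factors we keep only the first term in the braces. Since $\chi\omega=\omega$ and $(1-\eta)^n\ge1/2$, we obtain for $i\le n$

$$R_i(h_l)\ge\frac12\min\left\{\frac1{Z_l(X_0)},\frac rM\right\}\frac{\prod_{j=1}^i\omega_l(X_j)}{\prod_{j=1}^{i-1}Z_l(X_j)}.$$

The numbers $1,X_1^{(1)},\ldots,X_n^{(1)}$ are a.s. linearly independent over the rationals. By Weyl's equidistribution theorem, the average of $\prod_{j\le i}\omega_l(X_j)$ over $L<l\le2L$ therefore tends to one. Hence

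$$\liminf_{L\to\infty}\ \min_{1\le i\le n}\ \frac1L\sum_{L<l\le2L}R_i(h_l)\ge\frac12\min(1,r/M)\quad\text{a.s.}$$

For large $L$, the uniform distribution on these $h_l$ thus satisfies (4.1) with $2^{-k-1}$ on the right.

It remains to move the invariant distribution. Choose a ball $I\subset B(z,1/k)\cap\mathscr X$ about $z$ such that $\pi_0(I)\le\varepsilon_k/8$ and $P_0(X_j\in I\text{ for some }j<n)\le2^{-k-1}$. Take a smaller concentric ball $I'$ and a continuous $\beta$ with $1_{I'}\le\beta\le1_I$. For $0<\kappa<1$, put

$$g_l(y|x)=(1-\kappa\beta(x))h_l(y|x)+\kappa\beta(x)1_{I'}(y)/|I'|.$$

Then $d(g_l,\tilde f)\le\varepsilon_k$. Also $R_i(g_l)=R_i(h_l)$ for all $i\le n$, unless the chain visits $I$ before time $n$. Since $g_l(y|x)\ge(1-\kappa)\eta\pi_0(y)$, the density $g_l$ is uniformly ergodic.

Under $g_l$, the chain enters $I'$ from any state with probability at least $\eta\pi_0(I')$ and leaves it with probability at most $1-\kappa$. The invariant mass outside $I'$ is thus at most $(1-\kappa)/(\eta\pi_0(I'))$. For $\kappa$ close to one we have $g_l\in A_k$, and (4.1) follows. □

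**Remark 4.1.** (a) If $f_0$ and $\tilde f$ are continuous as maps from $x$ to $L_1$, so are the $g_l$. The failure therefore occurs within the class considered by Tang and Ghosal (2007).

(b) If the support of $\Pi^0$ is totally bounded for $d$, so is that of the contamination. For i.i.d. data, total boundedness and the Kullback–Leibler property imply $L_1$-consistency. Here they do not imply weak consistency.

## 5. Limits of the posterior in bounded models

In this section $\mathscr X=[0,1]^p$. Fix $0<a<1<b<\infty$, and let $\mathscr B$ be the set of transition densities with $a\le f\le b$. Let $f_0\in\mathscr B$, and let $\mathscr F\subset\mathscr B$ be the model. On $\mathscr B$ the weak topology is the weak topology of $L_2(\mathscr X^2)$, which makes $\mathscr B$ compact and metrizable.

A *hidden kernel* is a transition density $W(y,v|x,u)$ on $\mathscr X\times[0,1]$ with values in $[a,b]$. Let $P_W^*$ be the law of the $\mathscr X$-component of its stationary chain. Its *average* is

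$$\overline W(y|x)=\int_0^1\!\!\int_0^1W(y,v|x,u)\,du\,dv.$$

Write $f_k\rightsquigarrow W$ if, for every $m$, weakly in $L_2(\mathscr X^{m+1})$,

$$\prod_{i=1}^mf_k(x_i|x_{i-1})\to\int\prod_{i=1}^mW(x_i,u_i|x_{i-1},u_{i-1})\,du_0\cdots du_m.\tag{5.1}$$

The case $m=1$ gives $f_k\to\overline W$ weakly. By Doeblin's inequality, for $f\in\mathscr B$ and $|\psi|\le1$,

$$\sup_x\left|E_f[\psi(X_j,\ldots,X_{j+m})\mid X_0=x]-E_f^*\psi\right|\le2(1-a)^j,\tag{5.2}$$

and the same bound holds for $W$. Thus (5.1) also implies that the finite-dimensional densities of $P_{f_k}^*$ converge weakly in $L_2$ to those of $P_W^*$.

**Lemma 5.1.** *Every sequence in $\mathscr B$ has a subsequence along which $f_k\rightsquigarrow W$ for some hidden kernel $W$.*

Define

$$\mathscr L=\{\overline W:\ f_k\rightsquigarrow W\text{ for some sequence }f_k\in\mathscr F,\text{ and }P_W^*=P_0^*\}.$$

**Theorem 5.1.** *The set $\mathscr L$ is weakly compact, and the following hold.*

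(i) *If a prior on $\mathscr F$ has the Kullback–Leibler property, then $f\in U$ a posteriori for every weakly open $U\supset\mathscr L$.*

(ii) *Let $\tilde f\in\mathscr L$ with $d(\tilde f,f_0)>0$, and let $\Pi^0$ be diffuse at $f_0$. There is a prior $\Pi^1$ on $\mathscr F$ such that under every contamination of $\Pi^0$ by $\Pi^1$ the posterior converges weakly to $\tilde f$.*

*Consequently, suppose that some prior on $\mathscr F$ is diffuse at $f_0$ and has the Kullback–Leibler property. Then all priors on $\mathscr F$ with the Kullback–Leibler property are weakly consistent if and only if $\mathscr L=\{f_0\}$.*

**Proof.** Let $\psi_1,\psi_2,\ldots$ be functions of finitely many coordinates, bounded by one, whose expectations determine a law on $\mathscr X^\infty$. Put

$$\mathscr F_k=\Big\{f\in\mathscr F:\max_{l\le k}|E_f^*\psi_l-E_0^*\psi_l|\le1/k\Big\}.$$

If $f_j\rightsquigarrow W$ with $f_j\in\mathscr F$ and $P_W^*=P_0^*$, then $f_j$ is eventually in each $\mathscr F_k$. Conversely, if $f_k\in\mathscr F_k$ and $f_k\to\tilde f$ weakly, then Lemma 5.1 gives a limit $W$ with $P_W^*=P_0^*$ and $\overline W=\tilde f$. Hence $\mathscr L$ is the intersection of the decreasing compact sets $\operatorname{cl}\mathscr F_k$.

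(i) By compactness, $\mathscr F_k\subset U$ for some $k$. Choose $j$ with $2(1-a)^j\le1/(3k)$. For each $l\le k$, apply Theorem 2.1(ii) with $\varepsilon=1/(3k)$ to $\psi_l$ shifted by $j$ time steps. The first term in (2.2) tends to $E_0^*\psi_l$ a.s. By (5.2), the second is within $1/(3k)$ of $E_f^*\psi_l$. Thus $f\in\mathscr F_k$ a posteriori.

(ii) Take $f_j\in\mathscr F$ with $f_j\rightsquigarrow W$, $P_W^*=P_0^*$ and $\overline W=\tilde f$. Dropping finitely many terms, we may assume that $d(f_j,f_0)>0$ for all $j$. We apply Lemma 4.1 with $A_k=\{f_j:j\ge k\}$.

Let $p_f(x_1,\ldots,x_i)$ denote the stationary joint densities under $f$, and put $p_0=p_{f_0}$. Fix $k$, $n$ and $\varepsilon>0$. Since $p_{f_j}\to p_0$ weakly in $L_2(\mathscr X^n)$, Mazur's lemma gives a finitely supported $Q$ on $A_k$ such that $q=\int p_f\,dQ$ satisfies $\|q-p_0\|_1\le\varepsilon$.

Let $E\subset\mathscr X^n$ be the set on which $q(x_1,\ldots,x_i)<\frac12p_0(x_1,\ldots,x_i)$ for some $i\le n$. Splitting $E$ according to the first such $i$ gives $\int_Eq\le\frac12\int_Ep_0$. Hence $\int_Ep_0\le2\varepsilon$.

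All the transition densities and invariant densities involved lie in $[a,b]$. Therefore

$$P_0\{(X_1,\ldots,X_n)\in E\}\le\frac{2\varepsilon b}a,\qquad R_i(f)\ge\frac{a^2}{b^2}\,\frac{p_f(X_1,\ldots,X_i)}{p_0(X_1,\ldots,X_i)}.$$

For small $\varepsilon$ this proves (4.1) with $c_k=a^2/(2b^2)$, and (ii) follows.

For the final assertion, note that $\mathscr L$ is nonempty by (i). □

In a sufficiently rich bounded model, any bounded target can be reached.

**Corollary 5.1.** *Let $f_0$ and $\tilde f$ be bounded away from zero and infinity, with $d(\tilde f,f_0)>0$, and let $\Pi^0$ be diffuse at $f_0$. There is a prior $\Pi^1$, on transition densities uniformly bounded away from zero and infinity, such that under every contamination of $\Pi^0$ by $\Pi^1$ the posterior converges weakly to $\tilde f$.*

**Proof.** Let $f_0$ and $\tilde f$ take values in $[a_0,b_0]$, and put $\eta=a_0/(2b_0)$. Choose a continuous $\tau$ of period one and mean one that takes values in $[-\eta,1+\eta]$ and is negative somewhere. Then $f_0+\tau(u)(\tilde f-f_0)\ge a_0/2$ for all $u$.

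Let $\omega$ have mean one and be proportional to $1+\kappa\tau^-$, where $\tau^-$ is the negative part of $\tau$ and $1/\kappa=\int_0^1(\tau^-)^2$. Then $\int_0^1\omega\tau=0$. Define

$$W(y,v|x,u)=\omega(v)\{f_0(y|x)+\tau(u)(\tilde f-f_0)(y|x)\},$$

$$f_k(y|x)=\frac{\omega_k(y)\{f_0(y|x)+\tau_k(x)(\tilde f-f_0)(y|x)\}}{Z_k(x)},$$

where $Z_k$ is the normalizer. It lies between $\min\omega$ and $\max\omega$, so $W$ and all the $f_k$ take values in some $[a,b]\subset(0,\infty)$.

By Fejér's lemma $Z_k(x)\to1$ for every $x$, so the normalizers may be dropped in (5.1). Expanding the product and applying Fejér's lemma in each variable gives $f_k\rightsquigarrow W$.

Since $\int_0^1\tau=1$, we have $\overline W=\tilde f$. Since $\int_0^1\omega\tau=0$, the density $\pi_0(x)\omega(u)$ is invariant for $W$, and integrating out the hidden states gives $P_W^*=P_0^*$. Now apply Theorem 5.1(ii) to $\mathscr F=\{f_k:k\ge1\}$. □

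**Remark 5.1.** (a) The same argument covers (1.2), with $f_0\equiv1$, $\tilde f=1-\frac18\cos2\pi y$, $\omega(u)=1+\frac12\cos2\pi u$, $\tau(u)=1-4\cos2\pi u$ and $Z_k\equiv1$ for $k\ge2$.

(b) The proof of Theorem 5.1(i) shows that, in a bounded model, the Kullback–Leibler property does make the posterior weakly consistent for the law of the stationary process. Theorem 4.1 shows that this too fails without bounds.

## 6. Consistency under an exponential moment condition

We return to general $\mathscr X$. Let $C$ denote a cube $[-T,T]^p$ if $\mathscr X=\mathbb R^p$, and $\mathscr X$ itself otherwise. A dyadic partition divides $C$ into $2^{jp}$ congruent cubes, called cells. Given $\varepsilon>0$, we use two notions.

- The partition *resolves $f$ in $y$* if, for each $x\in C$, $f(\cdot|x)$ is within $\varepsilon$ in $L_1(C)$ of a function that is constant on cells.
- It *resolves $f$ in $x$* if $|\int g(y)\{f(y|x)-f(y|x')\}\,dy|\le\varepsilon$ whenever $x$ and $x'$ share a cell and $g$ has supremum norm and Lipschitz constant at most one.

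Both properties persist under refinement. Let $N^y_{C,\varepsilon}(f)$ and $N^x_{C,\varepsilon}(f)$ be the least numbers of cells needed, possibly infinite. If they are not measurable, the integrals below are outer integrals.

**Theorem 6.1.** *Let $\Pi$ have the Kullback–Leibler property.*

(i) *Suppose that for every $C$ and $\varepsilon>0$ there is $t>0$ with*

$$\int\exp\{t\min(N^x_{C,\varepsilon},N^y_{C,\varepsilon})\}\,d\Pi<\infty.\tag{6.1}$$

*Then the posterior is weakly consistent.*

(ii) *Suppose that (6.1) holds with $N^y_{C,\varepsilon}$ in place of the minimum. Suppose also that for every $C$ and $\varepsilon,\delta>0$ there are $c>0$ and sets $V_n$ with $\Pi(V_n^c)=O(e^{-cn})$ which, for large $n$, are covered by at most $e^{\delta n}$ balls of radius $\varepsilon$ in $L_1(C\times C)$. Then the posterior is consistent in $d$.*

**Proof.** Fix $\varepsilon>0$, choose $C$ with $\pi_0(C^c)<\varepsilon$, and take $\delta$ from Lemma 2.2. Let $\mathscr Q_n$ be the finest dyadic partition of $C$ with at most $\delta n$ cells. Its mesh tends to zero. By (6.1), Markov's inequality and Theorem 2.1(i), $\mathscr Q_n$ resolves $f$ in at least one variable a posteriori. Under the assumption of (ii), it resolves $f$ in $y$.

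For a function $u$, let $\bar u$ equal the Lebesgue average of $u$ on each cell and vanish outside $C$. A.s. for large $n$,

$$\sum_{Q\in\mathscr Q_n}|L_n(Q)-\pi_0(Q)|\le\varepsilon,\qquad L_n(C^c)\le\varepsilon,\qquad\int_C|\pi_0-\bar\pi_0|\le\varepsilon.$$

The first inequality is Lemma 2.2 applied to the at most $2^{\delta n}$ functions of $x$ that equal $\pm1$ on each cell and vanish outside $C$. Since $\int_C\pi_0\bar u=\int_C\bar\pi_0u$, it follows that $|L_n\bar u-\pi_0u|\le3\varepsilon$ simultaneously for all $|u|\le1$.

Let $\Gamma_n$ be as in Lemma 2.2, and let $\gamma\in\Gamma_n$ be chosen as a measurable function of $f$. Put

$$u(x)=\int\gamma(x,y)f(y|x)\,dy,\qquad v=(u-\bar u)1_C.$$

By Theorem 2.1(ii) and Lemma 2.2, $|L_nu-(\pi_0\otimes f_0)\gamma|\le2\varepsilon$ a posteriori. As $\pi_0u=(\pi_0\otimes f)\gamma$, we obtain, a posteriori,

$$|(\pi_0\otimes f)\gamma-(\pi_0\otimes f_0)\gamma|\le6\varepsilon+|L_nv|.\tag{6.2}$$

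Suppose that $f$ is resolved in $y$. We have $|v|\le2$, and $v$ integrates to zero over each cell. Hence $w(x)=\int v(y)f(y|x)\,dy$ satisfies $|w|\le2\varepsilon$ on $C$ and $|w|\le2$ elsewhere, so $|L_nw|\le4\varepsilon$. Theorem 2.1(ii), applied to $\psi(x,y)=v(y)/2$, gives $|n^{-1}\sum_{i=1}^nv(X_i)-L_nw|\le\varepsilon$ a posteriori. Thus $|L_nv|\le6\varepsilon$ for large $n$.

Suppose instead that $f$ is resolved in $x$ and that $\gamma(x,y)=h(x)g(y)$ is as in Section 3. For large $n$, $u$ oscillates by at most $2\varepsilon$ on each cell, so $|L_nv|\le2\varepsilon$.

In either case the right side of (6.2) is at most $12\varepsilon$. Taking $\Gamma_n=\{\gamma\}$ proves (i).

For (ii), choose $M$ such that the set $\{x:\pi_0(x)>M\}$ has $\pi_0$-probability at most $\varepsilon$. Let $D=\{(x,y)\in C\times C:\pi_0(x)\le M\}$, so that $(\pi_0\otimes f_0)(D^c)\le3\varepsilon$. Cover $V_n$ by at most $e^{\delta n}$ balls of radius $\varepsilon/M$, with centers $g_j$. Let $\Gamma_n$ consist of the indicators $\gamma_j$ of $D\cap\{f_0>g_j\}$. For $f\in V_n$, let $j$ be the index of the first ball that contains $f$. Then

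$$\tfrac12d(f,f_0)=\iint(f_0-f)^+\pi_0\le4\varepsilon+\iint\gamma_j(f_0-g_j)\pi_0\le5\varepsilon+\iint\gamma_j(f_0-f)\pi_0.$$

By Theorem 2.1(i) and (6.2), this is at most $17\varepsilon$ a posteriori. □

Theorem 4.1 shows that the moment condition cannot be dropped from (ii). We now show that the exponential scale in (i) is exact. Let $\Lambda(f)$ be the smaller of the Lipschitz constant of $f$ in $x$ and its Lipschitz constant in $y$, each taken uniformly in the other argument.

**Theorem 6.2.** *Let $\mathscr X=[0,1]^p$, and let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\Phi(\infty)=\infty$. The following are equivalent.*

(a) $\liminf_{r\to\infty}r^{-1}\log\Phi(r)>0$.

(b) *For every $f_0$, every prior with the Kullback–Leibler property and $\int\Phi(\Lambda^p)\,d\Pi<\infty$ is weakly consistent.*

*If* (a) *fails, there is a counterexample to* (b) *with $f_0\equiv1$ and $1/8\le f\le3$, in which the moment is finite even for the larger of the two Lipschitz constants.*

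**Proof.** Cells of diameter at most $\varepsilon/\Lambda(f)$ resolve $f$ in one of the variables. The minimum in (6.1) is therefore bounded by a multiple of $1+\Lambda^p$, and (a) implies (b).

Suppose that (a) fails, and let $f_0\equiv1$. Put $\ell(y)=2y^{(1)}-1$ and

$$\zeta(u)=\tfrac14(\cos2\pi u^{(1)}-\cos4\pi u^{(1)})\prod_{i=2}^p\sin\pi u^{(i)}.$$

Then $|\zeta|\le1/2$, $\zeta$ vanishes on the boundary of the unit cube, and $\zeta$ is orthogonal to $1$ and to $u^{(1)}$.

Divide $\mathscr X$ into $J^p$ congruent cubes. On each, let $s(x)=\pm\zeta(Jx\bmod1)$, with independent fair signs. Let $Q^J$ be the law of

$$f(y|x)=(1+s(y))\{1+(s(x)-s(x)^2)\ell(y)\}.$$

Since $\int s=\int s\ell=0$, this is a transition density. It lies in $[1/8,3]$, and both its Lipschitz constants are at most $BJ$ for a constant $B$. Moreover,

$$\iint\ell(y)f(y|x)\,dy\,dx=-\|\zeta\|_2^2\int(1+s)\ell^2\le-\|\zeta\|_2^2/6.$$

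Thus $Q^J$ is carried by a weakly closed set $A$ that does not depend on $J$ and does not contain $f_0$.

Regroup $R_n(f)$ according to the argument of $s$. The two end factors have product at least $1/8$. For $1\le i<n$, the remaining factors are

$$1+s(X_i)+\{s(X_i)-s(X_i)^3\}\ell(X_{i+1}).$$

Each is at least $1/8$, involves a single sign, and has mean one with respect to that sign. Let $D$ be the number of points among $X_1,\ldots,X_{n-1}$ that share their cube with another of these points. Then

$$\int R_n\,dQ^J\ge8^{-1-D},\qquad E_0D\le n^2/J^p.\tag{6.3}$$

Let $g_k(y|x)=1+2^{-k}\ell(y)$ and $\kappa_k=K(f_0,g_k)$, so that $1>\kappa_k\downarrow0$. Choose $\varepsilon_k>0$ with $2k^2\varepsilon_k\log8\le\kappa_k/8$. Since $\Phi$ is nondecreasing and (a) fails, $\liminf_JJ^{-p}\log\Phi((BJ)^p)=0$. We may therefore choose $J_k$ inductively so that

$$n_k=\lceil\varepsilon_kJ_k^p\rceil,\qquad w_k=2^{-k}/\Phi((BJ_k)^p)$$

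satisfy $n_{k-1}<n_k\le2\varepsilon_kJ_k^p$, where $n_0=0$, together with

$$\log(8/w_k)\le n_k\kappa_k/8,\qquad P_0\Big(\max_{j\le k}R_{n_k}(g_j)>e^{-n_k\kappa_k/2}\Big)\le k^{-2}.$$

The last requirement can be met by the law of large numbers. Put $v_k=2^{-k}e^{-n_{k-1}}$, and let $\Pi$ be proportional to $\sum_k(v_k\delta_{g_k}+w_kQ^{J_k})$. This prior has the Kullback–Leibler property and the required finite moment.

By (6.3), Markov's inequality and the Borel–Cantelli lemma, a.s. for large $k$ we have $D\le2k^2\varepsilon_kn_k$ when $n=n_k$ and $J=J_k$. Hence

$$w_k\int R_{n_k}\,dQ^{J_k}\ge e^{-n_k\kappa_k/4}.$$

On the other hand, $\sum_{j>k}v_jR_{n_k}(g_j)$ has mean at most $e^{-n_k}$, so a.s. it is at most $e^{-n_k/2}$ for large $k$. The terms with $j\le k$ eventually contribute at most $e^{-n_k\kappa_k/2}$. Therefore $\Pi_{n_k}(A^c)\le2e^{-n_k\kappa_k/4}$ for large $k$. Since $n_k\kappa_k\ge8k\log2$, we conclude that $\Pi_{n_k}(A)\to1$ a.s. □

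## 7. Consistency of Dirichlet mixtures

Let $\mathscr X=\mathbb R$, and consider (1.1) with a measurable link $H$. The prior on $(P,\sigma)$ is arbitrary, so $P$ may be a Dirichlet process with any base measure. Call $H$ *equicontinuous* if the family $\{H(\cdot,\theta)\}$ is uniformly equicontinuous on each compact interval. Call it *Lipschitz* if, on each compact interval, the family has a common Lipschitz constant. Sufficient conditions for the Kullback–Leibler property are given in Proposition 5.1 of Tang and Ghosal (2007).

**Theorem 7.1.** *Assume the Kullback–Leibler property.*

(i) *The posterior is weakly consistent if $H$ is equicontinuous, or if $E_\Pi e^{t/\sigma}<\infty$ for some $t>0$.*

(ii) *It is consistent in $d$ if $H$ is equicontinuous and $\sigma$ is bounded away from zero under the prior.*

(iii) *It is consistent in $d$ if $E_\Pi e^{t/\sigma^2}<\infty$ for some $t>0$, and either $H$ is Lipschitz or $H(x,\theta)=\rho x+\beta$ with $\theta=(\rho,\beta)\in\mathbb R^2$.*

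**Proof.** Since $\|\phi_\sigma'\|_1\le1/\sigma$, averaging $f(\cdot|x)$ over cells of length $\lambda$ causes an $L_1$-error of at most $\lambda/\sigma$. Hence $N^y_{C,\varepsilon}\le1+2|C|/(\varepsilon\sigma)$. For $g$ with Lipschitz constant at most one,

$$\left|\int g(y)\{f(y|x)-f(y|x')\}\,dy\right|\le\sup_\theta|H(x,\theta)-H(x',\theta)|.$$

Thus $N^x_{C,\varepsilon}$ is bounded if $H$ is equicontinuous. This proves (i), and it verifies the moment condition of Theorem 6.1(ii) in the other two cases.

Let $m(\lambda)$ be the common modulus of continuity of the links on $C$. Averaging $f$ over a grid of squares of side $\lambda$ causes an error of at most $|C|(\lambda+m(\lambda))/\sigma$ in $L_1(C\times C)$. The averaged functions lie in a ball of radius $|C|$ in a space of dimension $N=(|C|/\lambda)^2$. This ball is covered by $(1+2|C|/\varepsilon)^N$ balls of radius $\varepsilon$.

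In (ii), a fixed $\lambda$ makes the error at most $\varepsilon$, and the covering condition follows.

In (iii), put $V_n=\{\sigma^{-2}\le\kappa n\}$, whose complement has exponentially small prior probability. For a Lipschitz link, the error is at most $\varepsilon$ on $V_n$ for a grid with $N\le B(1+\kappa n)$, where $B$ does not depend on $\kappa$ or $n$. A small $\kappa$ gives the covering condition.

For the linear link, $\int\phi_\sigma(y-\rho x-\beta)\,dx=1/|\rho|$ when $\rho\ne0$. The part of $P$ on $\{|\rho|>|C|/\varepsilon\}$ therefore contributes at most $\varepsilon$ to $f$ in $L_1(C\times C)$. The preceding argument applies to the remaining part. □

**Remark 7.1.** Part (ii) gives the conclusion of Theorems 7.1 and 7.2 of Tang and Ghosal (2007) without a compact parameter set, a tail condition on $P$ or an upper bound on $\sigma$. Part (iii) covers the usual inverse gamma prior on $\sigma^2$, with no restriction on the support or tails of $(\rho,\beta)$.

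## 8. Proofs of the auxiliary lemmas

**Proof of Lemma 2.1.** Let $D_i$ be the $i$th summand. It is a function of $X_0,\ldots,X_{i+m}$. Given $X_0,\ldots,X_i$, it has mean zero and lies in an interval of length two. Let $S_r$ be the sum of the $n_r$ terms with $i\equiv r\pmod m$. Applying Hoeffding's lemma successively gives $E_fe^{msS_r}\le e^{m^2s^2n_r/2}$. By Hölder's inequality, $E_f\exp(s\sum_iD_i)\le e^{ms^2n/2}$. Take $s=\pm\varepsilon/m$ and use Markov's inequality. □

**Proof of Lemma 2.2.** Choose $m$ with $\pi_0\Delta_m<\varepsilon/3$, and put $\delta=\varepsilon^2/\{36(m+1)\}$. For $\psi(x_0,\ldots,x_{m+1})=\gamma(x_m,x_{m+1})$, we have $|\psi^{f_0}(x)-(\pi_0\otimes f_0)\gamma|\le\Delta_m(x)$. By Lemma 2.1, a union bound and the Borel–Cantelli lemma, a.s. for large $n$ and all $\gamma\in\Gamma_n$,

$$\left|\frac1n\sum_{i=0}^{n-1}\gamma(X_{i+m},X_{i+m+1})-(\pi_0\otimes f_0)\gamma\right|\le\frac\varepsilon3+L_n\Delta_m.$$

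Now $L_n\Delta_m\to\pi_0\Delta_m$ a.s., and shifting the index by $m$ changes the average by at most $2m/n$. □

**Proof of Lemma 4.1.** If $f$ has an invariant density $\pi_f$, the empirical law of the pairs $(X_{i-1},X_i)$ converges weakly to $\pi_f\otimes f$, $P_f$-almost surely. This limit differs from $\pi_0\otimes f_0$ when $d(f,f_0)>0$. Hence $\int P_f\,d\Pi^0$ is singular with respect to $P_0$, and the likelihood ratio martingale $\int R_n\,d\Pi^0$ tends to zero a.s. Also $R_n(f)\to0$ a.s. for each $f\in\bigcup_kA_k$, since $K(f_0,f)>0$.

We construct $n_1<n_2<\cdots$ and $Q_1,Q_2,\ldots$ inductively. Given $Q_1,\ldots,Q_{k-2}$, choose $n_k$ such that

$$P_0\left(\sup_{n\ge n_k}\int R_n\,d(\Pi^0+Q_1+\cdots+Q_{k-2})>4^{-k}c_k\right)\le2^{-k}.$$

Then, if $k\ge2$, take $Q_{k-1}$ from (4.1) for the set $A_{k-1}$ and $n=n_k$.

Let $\Pi=(1-t)\Pi^0+t\Pi^1$. By the Borel–Cantelli lemma, a.s. for all large $k$ and all $n_k\le n\le n_{k+1}$, we have $\int R_n\,d\Pi\ge t2^{-k}c_k$. For the same $n$, the contribution to this integral from outside $\bigcup_{j\ge k-1}A_j$ is at most $4^{-k}c_k$. The posterior probability of that union is thus at least $1-2^{-k}/t$. □

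**Proof of Lemma 5.1.** Put $\|g\|_\square=\sup_{S,T}|\int_{S\times T}g|$. For a finite partition $\mathscr P$ of $\mathscr X$, let $f_{\mathscr P}$ be the average of $f$ over products of classes. If $\|f-f_{\mathscr P}\|_\square>1/r$, refining $\mathscr P$ by two sets $S,T$ that witness this increases $\|f_{\mathscr P}\|_2^2$ by more than $r^{-2}$. This can happen at most $b^2r^2$ times, which is the weak regularity argument of Frieze and Kannan (1999).

Consequently each $f_k$ has nested partitions $\mathscr P_r^k=\{P^k_{r,i}:i\le N_r\}$, $r=1,2,\ldots$, with

$$\|f_k-(f_k)_{\mathscr P_r^k}\|_\square\le1/r.$$

Allowing empty classes, we may assume that each class at level $r$ splits into the same number of consecutively numbered classes at level $r+1$, and that $N_r$ does not depend on $k$. Let $w^k_{r,ij}\in[a,b]$ be the average of $f_k$ over $P^k_{r,i}\times P^k_{r,j}$, taken to be one if this set is null.

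Pass to a subsequence along which $w^k_{r,ij}\to w_{r,ij}$ and $1_{P^k_{r,i}}\to\alpha_{r,i}$ weakly in $L_2$, for all $r,i,j$. The functions $\alpha_{r,i}$ are nonnegative, sum to one over $i$, and are additive under refinement. Up to null sets, the sets

$$S_{r,i}=\Big\{(x,u):\sum_{l<i}\alpha_{r,l}(x)\le u<\sum_{l\le i}\alpha_{r,l}(x)\Big\}$$

therefore form nested partitions of $\mathscr X\times[0,1]$. For bounded measurable $h$,

$$\int_{P^k_{r,i}}h(x)\,dx\to\int_{S_{r,i}}h(x)\,dx\,du.\tag{8.1}$$

Let $W_r=w_{r,ij}$ on $S_{r,i}\times S_{r,j}$. By (8.1) with $h=1$, the averaging identities between successive levels and the normalization of the rows pass to the limit. Thus $(W_r)$ is a martingale of transition densities with values in $[a,b]$. It converges in $L_1$ to a function $W$, which is a hidden kernel after modification on a null set.

For measurable $|h_i|\le1$, put

$$T(f)=\int\prod_{i=0}^mh_i(x_i)\prod_{i=1}^mf(x_i|x_{i-1})\,dx_0\cdots dx_m,$$

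and define $T(W)$ in the same way on $\mathscr X\times[0,1]$. For $f,f'\in\mathscr B$, replace the factors $f$ by $f'$ one at a time. Each change has the form $\iint A(x)(f-f')(y|x)B(y)\,dx\,dy$ with $|A|\le b$ and $|B|\le1$. Hence

$$|T(f)-T(f')|\le4mb\|f-f'\|_\square.$$

For fixed $r$, $T((f_k)_{\mathscr P_r^k})$ is a polynomial in the $w^k_{r,ij}$ and in integrals of the form (8.1), so it converges to $T(W_r)$. It follows that $\limsup_k|T(f_k)-T(W_r)|\le4mb/r$. Letting $r\to\infty$ gives $T(f_k)\to T(W)$. The products $\prod_ih_i(x_i)$ span a dense subspace of $L_2(\mathscr X^{m+1})$ and the densities are uniformly bounded, so (5.1) follows. □
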